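# Stochastic Cubic Newton Climbs Toward Sharp Minimizers of Gradient-Dominated Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Cubic Regularized Newton (SCRN) quickly reaches the optimal value of a function that is gradient dominated with exponent $\alpha=2$. Such a function may have a whole manifold of minimizers, and we ask which of them SCRN prefers. For overparameterized models, we show that SCRN with gradient batch size $n_1$ and cubic penalty $M$ moves along this manifold on a time scale of $M\sqrt{n_1}$ iterations. Under label noise and for large $M$, the limiting motion is gradient *ascent* on an explicit measure of sharpness: the power mean of order $-(k-1)/2$ of the curvatures normal to the manifold, where $k$ is its codimension. The same noise drives stochastic gradient descent (SGD) toward flat minimizers. In analytic models with a rescaling symmetry, almost every trajectory of the limiting flow escapes to infinity. In the sparse regression model where SGD recovers the ground truth, the estimation error along this flow diverges. Negating one term of the Hessian estimator reverses the flow.

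## 1 Introduction

This paper concerns the stochastic problem

$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_\xi[f(x,\xi)],\tag{1}$$

in which $F$ is non-convex and the algorithm observes gradients and Hessians of $f(\cdot,\xi)$.

The cubic regularized Newton method of Nesterov and Polyak [14] is particularly effective under the gradient dominance property $F(x)-F^*\le\tau_F\|\nabla F(x)\|^\alpha$. Masiha, Salehkaleybar, He, Kiyavash and Thiran [13] analyzed its mini-batch version, SCRN, under this property. For $\alpha=2$, they reach $F(x)-F^*\le\epsilon$ in $\mathcal O(\log\log(1/\epsilon))$ iterations with batches of size $\tilde{\mathcal O}(1/\epsilon)$.

Unlike strong convexity, gradient dominance allows a continuum of minimizers, and these can behave very differently on new data. With exact derivatives, cubic Newton converges quadratically to a nearby minimizer [15, 19]. With mini-batches, the iterates keep moving for as long as the method runs, and bounds on $F(x_t)-F^*$ do not reveal where they go. SGD with label noise is known to move toward flat minimizers [1, 5, 11]. Toward which minimizers does SCRN move?

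We answer this question for overparameterized models.

- We derive the limiting motion of SCRN on the manifold of minimizers, with an explicit error bound (Theorem 1). Under label noise and for a large penalty, it is a time-changed gradient ascent flow of a sharpness function $S$ (Theorem 2).
- When gradient and Hessian use the same batch, we find the limit for every fixed penalty $M>2L_2$, where $L_2$ is the Lipschitz constant of the Hessian (Theorem 3).
- We show that a rescaling symmetry sends almost every trajectory of the ascent flow to infinity (Theorem 4). In sparse regression the predictor itself diverges (Theorem 5).
- We trace the drift to one term of the Hessian. Dropping that term removes the drift, and negating it reverses the drift (Corollary 1).

**Table 1.** Limiting motion along the minimizers under label noise. The last column refers to the model of Section 4.2.

| Method | Time scale (iterations) | Limiting flow | Estimation error |
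|---|---|---|---|
| SGD with step size $\eta$ [11] | $\eta^{-2}$ | descends $\operatorname{tr}\nabla^2F$ | $\to0$ |
| SCRN (this paper) | $M\sqrt{n_1}$ | ascends $S$ | $\to\infty$ |

### 1.1 Related work

**Cubic Newton under gradient dominance:** The analyses of SCRN in [4, 13, 17] bound function values or stationarity measures. Rebjock and Boumal [15] showed that gradient dominance with $\alpha=2$ makes the set of minimizers of a $C^2$ function a manifold. Boumal, Criscitiello and Rebjock [2] showed that every smooth function on $\mathbb R^d$ with this property equals $F^*+\|\phi\|^2$ for a submersion $\phi$. We know of no earlier description of the motion of SCRN along the manifold.

**Implicit bias near a manifold of minimizers:** The closest work is that of Li, Wang and Arora [11], which builds on [1, 5, 8]. We borrow its separation of fast normal motion from slow tangential motion, its noise condition and its regression example. A similar analysis exists for Adam [10]. In these works the drift is quadratic in the fluctuations of the iterates. For SCRN it is of first order and is not differentiable at zero noise, so we use a different argument.

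SGD can also sharpen when the label noise is anisotropic [18]. Here the sharpening occurs under the condition that makes SGD flatten. Dinh et al. [7] observed that rescaling produces arbitrarily sharp minimizers.

**Sharpness and second-order methods:** Shin et al. [16] found empirically that approximate second-order optimizers end at sharper minimizers than SGD. Their linear stability argument explains why such methods can remain there, but gives no force that attracts them. We exhibit such a force for SCRN, although our theorems do not cover their optimizers. The Hessian term responsible for it was studied by Dauphin et al. [6] in connection with explicit sharpness penalties.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of matrices and trilinear forms. Put $\mathsf n(a)=a/\|a\|$, with $\mathsf n(0)=0$. The Riemannian gradient on a submanifold of $\mathbb R^d$ is denoted by $\operatorname{grad}$, and "almost every" refers to its volume measure.

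## 2 Setup

We consider objectives that depend on $d$ parameters through $k<d$ outputs.

**Assumption 1.** We have $f(x,\xi)=\ell(\phi(x),\xi)$, where $\phi:\mathbb R^d\to\mathbb R^k$ is smooth. The function $\bar\ell=\mathbb E\,\ell(\cdot,\xi)$ has a global minimum at $0$, with $\nabla^2\bar\ell(0)=I$. On a neighborhood of $0$, $\ell(\cdot,\xi)$ is $C^3$ and its first three derivatives are bounded uniformly in $\xi$. The covariance $\Sigma$ of $\nabla\ell(0,\xi)$ is nonzero.

Any nondegenerate minimum of $\bar\ell$ takes this form after an affine change of the outputs. Let $J=J(x)$ be the Jacobian of $\phi$. Where $J$ has rank $k$, put

$$K=JJ^\top,\qquad J^+=J^\top K^{-1},\qquad P=I-J^+J,\qquad R(q)=\sum_{j=1}^kq_j\nabla^2\phi_j(x).$$

The set $\mathcal M=\{x:\phi(x)=0,\ \operatorname{rank}J(x)=k\}$ is a manifold of global minimizers. On $\mathcal M$, the matrix $P$ projects onto the tangent space and $\nabla^2F=J^\top J$. Near each point of $\mathcal M$, the function $F$ has a Lipschitz Hessian and is gradient dominated with $\alpha=2$.

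**Algorithm 1** (SCRN [13], run without a stopping rule). Given $n_1\ge n_2$, $M$ and $x_0$, repeat for $t=0,1,\dots$:

1. Draw a fresh gradient batch of $n_1$ samples. The Hessian batch consists either of the first $n_2$ of these (*nested* batches) or of $n_2$ further samples (*independent* batches).
2. Let $g_t$ and $H_t$ be the means of $\nabla f(x_t,\xi)$ and $\nabla^2f(x_t,\xi)$ over the respective batches.
3. Let $\Delta_t$ minimize $\langle g_t,\Delta\rangle+\frac12\langle\Delta,H_t\Delta\rangle+\frac M6\|\Delta\|^3$, and set $x_{t+1}=x_t+\Delta_t$.

Our results hold for any measurable choice of $\Delta_t$ that satisfies

$$g_t+H_t\Delta_t+\tfrac M2\|\Delta_t\|\Delta_t=0.\tag{2}$$

Let $w_t=\phi(x_t)$. Let $p_t$ and $q_t$ be the means of $\nabla\ell(w_t,\xi)$ over the gradient batch and the Hessian batch. Let $G_t$ be the mean of $\nabla^2\ell(w_t,\xi)$ over the Hessian batch. By the chain rule,

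$$g_t=J^\top p_t,\qquad H_t=J^\top G_tJ+\beta R(q_t)\tag{3}$$

with $\beta=1$. For use in Section 3.3, we allow any fixed $\beta\in[-1,1]$ in (3).

**Definition 1** (Sharpness). Let $\omega$ be uniform on the unit sphere of $\mathbb R^k$. For $y\in\mathcal M$, put $S(y)=K(y)$ if $k=1$, and

$$S(y)=\Big(\mathbb E\big[(\omega^\top K(y)\omega)^{-(k-1)/2}\big]\Big)^{-2/(k-1)}\qquad\text{if }k\ge2.$$

The eigenvalues $\lambda_1,\dots,\lambda_k$ of $K$ are the nonzero eigenvalues of $\nabla^2F$, and $S$ is strictly increasing in each of them. The power means of orders $-k/2$ and $1$ give $(\det K)^{1/k}\le S\le\operatorname{tr}(K)/k$. For $k=2$, Gauss's integral formula shows that $\sqrt S$ is the arithmetic–geometric mean of $\sqrt{\lambda_1}$ and $\sqrt{\lambda_2}$.

## 3 SCRN on the manifold of minimizers

Since $PJ^\top=0$, multiplying (2) by $P$ gives an exact formula for the tangential step.

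**Lemma 1.** *If $J(x_t)$ has rank $k$, then*

$$P\Delta_t=-\frac{2\beta}{M}\,PR(q_t)\,\mathsf n(\Delta_t).\tag{4}$$

Formula (4) suggests the mechanism. Take $\beta=1$ and a single batch, so that $q_t=p_t$. The step is close to the Gauss–Newton step $-J^+p_t$, so the right side of (4) is approximately even in $p_t$. Opposite fluctuations therefore push in the same tangential direction. For $k=1$, the push is approximately $\frac2M|p_t|\operatorname{grad}\|\nabla\phi\|$. The cubic model moves toward points where a shorter step would remove the same residual.

The proofs of the theorems below are in the appendix.

### 3.1 SCRN with a large cubic penalty

Define a tangent vector field on $\mathcal M$ by

$$V(y)=2\,\mathbb E\big[PR(Z)\,\mathsf n(J^+Z)\big],\qquad Z\sim\mathcal N(0,2\Sigma).\tag{5}$$

Put $\chi=1$ for nested batches and $\chi=1/2$ for independent batches. Put $h=1/(M\sqrt{n_1})$.

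**Theorem 1.** *Let Assumption 1 hold, and let $X:[0,T]\to\mathcal M$ solve $\dot X=\chi\beta V(X)$. There is a constant $C$, independent of $n_1$, $n_2$ and $M$, with the following property. If $n_1,M\ge3$ and $\|x_0-X(0)\|\le(\log n_1)/\sqrt{n_1}$, then*

$$\mathbb E\min\Big\{1,\max_{t\le T/h}\|x_t-X(th)\|\Big\}\le C\,\mathrm{err},\qquad\mathrm{err}:=\frac{M\log^4n_1}{\sqrt{n_1}}+\frac{n_1\log^2M}{n_2M}.\tag{6}$$

*Moreover, with probability at least $1-C\,\mathrm{err}$, we have $F(x_t)-F^*\le C(\log^2n_1)/n_1$ for all $t\le T/h$.*

**Remark 1.** If $n_1=n_2=n$, then $\mathrm{err}\to0$ whenever $M\to\infty$ and $M=o(\sqrt n/\log^4n)$. In general, the choice $M=n_1^{3/4}n_2^{-1/2}$ gives $\mathrm{err}\to0$ provided $n_2/(\sqrt{n_1}\log^8n_1)\to\infty$. Up to logarithms, the Hessian batch may therefore be as small as in [13, Theorem 2].

To identify $V$, we use the noise condition under which SGD descends $\operatorname{tr}\nabla^2F$ [11].

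**Assumption 2.** $\Sigma=\sigma^2I$. Equivalently, $\operatorname{Cov}(\nabla f(y,\xi))=\sigma^2\nabla^2F(y)$ on $\mathcal M$.

This condition is automatic for $k=1$. It holds for regular well-specified likelihood models by the information identity. It also holds for least squares with label noise, where $\ell(w,\xi)=\frac12(\sqrt k\,w_i-\varepsilon)^2$, the index $i$ is uniform, and $\varepsilon$ is independent, bounded and centered with variance $\sigma^2$.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$V=\sqrt2\,\sigma c_k\,\frac{\sqrt{\det K}}{S^{(k+1)/2}}\,\operatorname{grad}S,$$

*where $c_k$ is the mean length of a standard Gaussian vector in $\mathbb R^k$. In particular, $S$ strictly increases along every non-constant solution of $\dot X=V(X)$.*

### 3.2 SCRN with a fixed cubic penalty

The usual choice of $M$ is a constant multiple of $L_2$. The tangential step is then nonlinear in the third derivative of $F$, but the limit can still be found. For $y\in\mathcal M$ and a normal vector $u$, put

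$$v(y,u)=\operatorname*{argmin}_{v\in T_y\mathcal M}\Big\{M\|u+v\|^3-\nabla^3F(y)[u+v]^3\Big\},\qquad V_M(y)=M\,\mathbb E\,v(y,J^+Z).$$

**Theorem 3.** *Let Assumption 1 hold, let $\|\nabla^3F\|\le L_2$ on $\mathcal M$, and fix $M>2L_2$. Take $\beta=1$ and nested batches with $n_1=n_2=n$. Then $v(y,u)$ is unique, and the following hold.*

1. *The conclusions of Theorem 1 hold for solutions of $\dot X=V_M(X)$, with $\mathrm{err}=n^{-1/4}$ and with $C$ depending on $M$.*
2. *We have $\nabla^3F(y)[u,u,v(y,u)]>0$ unless $v(y,u)=0$. If $k=1$, then $S$ strictly increases along every non-constant solution.*
3. *If $M\ge4L_2$, then $\|V_M-V\|\le20L_2^3M^{-2}\,\mathbb E\|J^+Z\|$.*

**Remark 2.** Part 2 does not need Assumption 2. It says that, to leading order, the tangential part of each step increases the curvature in the direction of the normal part. For $k\ge2$, Theorem 2 and part 3 show that, under Assumption 2, $S$ increases wherever $\|V\|$ exceeds the bound in part 3.

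### 3.3 Removing or reversing the drift

Theorems 1 and 2 cover every $\beta\in[-1,1]$, which gives the following.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\mathrm{err}\to0$ in Theorem 1. With the Gauss–Newton matrix $H_t=J^\top G_tJ$, the limiting trajectory is constant. With $H_t=J^\top G_tJ-R(q_t)$, it is a time-changed gradient descent flow of $S$.*

For example, take $n_1=n_2=n$ and $M=\log n$. A fixed segment of either nontrivial flow is then traversed with excess loss at most $\epsilon$ in $\tilde{\mathcal O}(\epsilon^{-1/2})$ iterations and $\tilde{\mathcal O}(\epsilon^{-3/2})$ samples.

## 4 SCRN on factorized models

In this section Assumptions 1 and 2 hold, and $X$ is a maximal solution of $\dot X=V(X)$ on $\mathcal M$. Limits are taken as $s$ tends to the right end of its interval of existence.

### 4.1 Rescaling symmetries

**Assumption 3.** The map $\phi$ is real analytic. There is a symmetric matrix $D$ such that $\phi(e^{sD}x)=\phi(x)$ for all $s$ and $x$, and $J(y)D\ne0$ for all $y\in\mathcal M$.

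The last condition is automatic when $D$ is invertible. The assumption therefore holds for matrix sensing, tensor factorization and deep linear networks: with $L\ge2$ factors, multiply one by $e^{-(L-1)s}$ and the others by $e^s$.

**Theorem 4.** *Under Assumption 3, $S$ has no local maximum on $\mathcal M$, and $\|X(s)\|\to\infty$ for almost every $X(0)\in\mathcal M$.*

### 4.2 Sparse regression

Divergence along a symmetry would leave the predictions unchanged. The next example shows that the predictions can diverge too. Let

$$x=(a,b)\in\mathbb R^{2m},\qquad\theta_j(x)=a_j^2-b_j^2,\qquad\phi(x)=A(\theta(x)-\theta^*),$$

where $A\in\mathbb R^{k\times m}$ is the design matrix, and use the square loss with label noise. Suppose that $A$ is Gaussian and $k\gtrsim\|\theta^*\|_0\log m$. Li, Wang and Arora [11, Section 6] proved that, with high probability over $A$, SGD with a small step size recovers $\theta^*$ to any accuracy from almost every initialization.

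**Theorem 5.** *Suppose that $m\ge2k$ and that every $k$ columns of $A$ are linearly independent. Then $\|\theta(X(s))-\theta^*\|\to\infty$ for almost every $X(0)\in\mathcal M$.*

**Remark 3.** A Gaussian design satisfies the independence condition almost surely. Fix a starting point covered by Theorem 5 and any threshold, and let $\mathrm{err}\to0$. By Theorem 1, with probability tending to one, the estimation error of SCRN passes the threshold within $\mathcal O(M\sqrt{n_1})$ iterations. Its excess training loss remains $\mathcal O((\log^2n_1)/n_1)$ throughout.

## 5 Conclusion

If SCRN keeps running after it reaches the minimizers of an overparameterized model, label noise moves it toward sharper ones. The motion is invisible in the training loss and can ruin the predictor. It comes from the term $R(q_t)$ of the Hessian estimator.

The guarantees of [13] are unaffected, since they stop the method long before this time scale. Our approximation holds on finite intervals of rescaled time, with constants that depend on the model. We have not treated gradient noise tangent to $\mathcal M$, or a bounded penalty combined with $n_2\ll n_1$.

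## A Appendix

### A.1 Proofs of Section 3.1

Four lemmas precede the proof of Theorem 1. Put

$$\gamma=n_1^{-1/2},\quad\rho=\sqrt{n_1/n_2},\quad\Lambda=\log n_1,\quad\kappa=M\Lambda^2\gamma,\quad N=\lfloor T/h\rfloor,$$

so that $h=\gamma/M$. The positive constants $c$ and $C$, and those in $\mathcal O(\cdot)$, depend only on the model and on the curve $X$.

Theorem 1 is trivial unless $\mathrm{err}$ is smaller than a constant of our choice. We may therefore assume that

$$1\le\rho^2\le CM\quad\text{and}\quad\kappa\text{ is sufficiently small}.\tag{7}$$

The four lemmas need only (7). They also apply in the setting of Theorem 3 for large $n$, where $\rho=1$ and constants may depend on $M$.

Choose $r\in(0,1]$ so that $J$ has rank $k$ on the compact set $\mathcal U$ of points within distance $2r$ of $X([0,T])$. Formula (5) extends $V$ to a Lipschitz function on $\mathcal U$.

Let $z_t$ and $z_t'$ be the means of $\nabla\ell(0,\xi)$ over the gradient and Hessian batches of iteration $t$. Put $\zeta_t=z_t/\gamma$. Let $\mathcal E_t$ be the event that both of the following hold:

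- over the gradient batch, the means of $\nabla\ell(0,\xi)$ and $\nabla^2\ell(0,\xi)-I$ have norm at most $\Lambda\gamma$;
- over the Hessian batch, these means have norm at most $\Lambda\rho\gamma$.

Put $\mathcal E=\bigcap_{t<N}\mathcal E_t$. Since $N\le Cn_1$, Hoeffding's inequality applied to each entry gives $\mathbb P(\mathcal E^c)\le CNe^{-c\Lambda^2}\le C\gamma$.

Let $\mathcal F_t$ be generated by the batches drawn before iteration $t$. Let $\tau$ be the first $t\ge1$ such that $\mathcal E_{t-1}$ fails or $x_t$ is farther than $r$ from $X([0,T])$. Then $\{t<\tau\}\in\mathcal F_t$.

**Lemma 2.** *Let $x_t\in\mathcal U$, drop the index $t$, and put $E=H-J^\top J$. Let $\bar\Delta$ minimize the cubic model in which $H$ is replaced by $J^\top J$. If $\|E\|\le c$, then*

$$\|\bar\Delta\|\le C\|p\|,\qquad\|\bar\Delta+J^+p\|\le CM\|p\|^2,\tag{8}$$

$$\|\Delta-\bar\Delta\|\le C\big(\|E\|\|p\|+\|q\|/M\big),\tag{9}$$

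$$\|J\Delta+p\|\le C\big(\|E\|+M\|\Delta\|\big)\|\Delta\|.\tag{10}$$

*Proof.* Stationarity gives $\bar\Delta=-J^\top(K+\frac M2\|\bar\Delta\|I)^{-1}p$. This implies (8) and $P\bar\Delta=0$.

Put $e=\Delta-\bar\Delta$. Subtracting the two stationarity equations gives

$$J^\top Je+\tfrac M2\big(\|\Delta\|\Delta-\|\bar\Delta\|\bar\Delta\big)=-E\Delta.$$

The map $a\mapsto\|a\|a$ is monotone, so the inner product with $e$ yields $\|Je\|^2\le\|E\|\|\Delta\|\|e\|$. By Lemma 1, $\|Pe\|\le C\|q\|/M$. Hence

$$\|e\|^2\le C\|Je\|^2+\|Pe\|^2\le C\big(\|E\|\|\Delta\|+\|q\|/M\big)\|e\|.$$

Insert $\|\Delta\|\le\|e\|+C\|p\|$ and use the smallness of $\|E\|$ to obtain (9).

Finally, (2) reads $J^\top(p+J\Delta)=-(E+\frac M2\|\Delta\|I)\Delta$. Multiplying by $K^{-1}J$ gives (10). ∎

**Lemma 3.** *If $t<\tau$, then $\|w_t\|\le C\Lambda\gamma$. If $\mathcal E_t$ also holds, then $\|p_t\|+\|\Delta_t\|\le C\Lambda\gamma$, $\|E_t\|\le C\Lambda\rho\gamma$, and*

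$$p_t=w_t+z_t+\mathcal O(\kappa\gamma),\qquad q_t=w_t+z_t'+\mathcal O(\kappa\gamma),\qquad w_{t+1}=-z_t+\mathcal O(\kappa\gamma).\tag{11}$$

*On $\mathcal E$, for all $t\le\min(\tau,N)$,*

$$x_t=X(0)+\sum_{1\le s<t}P(x_s)\Delta_s+\mathcal O(\kappa).\tag{12}$$

*Proof.* Choose a constant $C_0\ge2$ with $\|w_0\|\le C_0\Lambda\gamma$. Suppose inductively that $\|w_t\|\le C_0\Lambda\gamma$. On $\mathcal E_t$, Taylor expansion at $w=0$ gives

$$p_t=z_t+w_t+\mathcal O(\Lambda^2\gamma^2),\qquad q_t=z_t'+w_t+\mathcal O(\Lambda^2\rho\gamma^2),\qquad G_t=I+\mathcal O(\Lambda\rho\gamma).$$

Since $\rho\le CM$, this proves the claims about $p_t$, $q_t$ and $E_t$. Bounds (8) and (9) then give $\|\Delta_t\|\le C\Lambda\gamma\le r$, so the segment from $x_t$ to $x_{t+1}$ lies in $\mathcal U$. By (10),

$$w_{t+1}=w_t+J\Delta_t+\mathcal O(\|\Delta_t\|^2)=w_t-p_t+\mathcal O(\kappa\gamma)=-z_t+\mathcal O(\kappa\gamma).$$

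For small $\kappa$ we get $\|w_{t+1}\|\le2\Lambda\gamma$, which closes the induction.

For (12), put $\pi(x)=x-J^+(x)\phi(x)$. Then $\pi(x)=x+\mathcal O(\|\phi(x)\|)$, and the Jacobian of $\pi$ is $P(x)+\mathcal O(\|\phi(x)\|)$. Thus

$$\pi(x_{s+1})-\pi(x_s)=P(x_s)\Delta_s+\mathcal O(\Lambda^2\gamma^2).$$

Sum over $s<t$ and use $N\Lambda^2\gamma^2\le T\kappa$. The term $s=0$ and the corrections at the endpoints are $\mathcal O(\Lambda\gamma)=\mathcal O(\kappa)$. ∎

The map $\mathsf n$ is discontinuous at $0$, so we must control the probability that $p_t$ is small. We use the elementary inequality

$$\|\mathsf n(a)-\mathsf n(b)\|\le2\min\{1,\|a-b\|/\|b\|\},\tag{13}$$

and put $\mu_t(\delta)=\min\{1,\delta\gamma/\|p_t\|\}$. Both minima are read as $1$ when the denominator vanishes.

**Lemma 4.** *On $\{t<\tau\}$, for $0<\delta\le1$,*

$$\mathbb E[\mu_t(\delta)\mid\mathcal F_t]\le C\big(\delta\log(2/\delta)+\gamma\big).$$

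*Proof.* Choose $j$ with $\Sigma_{jj}>0$. Given $\mathcal F_t$, the $j$th coordinate of $p_t$ is a mean of $n_1$ bounded i.i.d. variables. Their variance is at least $\Sigma_{jj}/2$, because $w_t$ is small. The Berry–Esseen theorem therefore gives $\mathbb P(\|p_t\|\le s\gamma\mid\mathcal F_t)\le C(s+\gamma)$ for all $s>0$. The expectation is at most

$$\delta+\int_\delta^1\mathbb P\big(\|p_t\|\le\delta\gamma/u\mid\mathcal F_t\big)\,du\le\delta+C\int_\delta^1(\delta/u+\gamma)\,du.\qquad∎$$

**Lemma 5.** *Let $\dot X=\bar V(X)$, with $\bar V$ Lipschitz on $\mathcal U$. Suppose that $x\mapsto\Theta(x,a,b)$ is bounded and Lipschitz on $\mathcal U$, with both constants at most $C(\|a\|+\|b\|)$. Suppose also that $\bar\Theta(x):=\mathbb E\,\Theta(x,\zeta_0,\zeta_1)=\bar V(x)+\mathcal O(\Lambda\gamma)$ on $\mathcal U$. Put*

$$\mathcal R=\max_{t\le\min(\tau,N)}\Big\|\sum_{1\le s<t}\big(P(x_s)\Delta_s-h\,\Theta(x_s,\zeta_{s-1},\zeta_s)\big)\Big\|.$$

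*Then $\mathbb P(\tau\le N)$ and the left side of (6) are both at most $C(\mathbb E[\mathcal R\mathbf 1_{\mathcal E}]+\kappa+\sqrt h)$.*

*Proof.* On $\mathcal E$, replacing $x_s$ by $x_{s-1}$ inside $\Theta$ changes the sum by $\mathcal O(Nh\Lambda^2\gamma)=\mathcal O(\kappa)$. Put

$$Y_s=\mathbf 1_{\{s-1<\tau\}}\big(\Theta(x_{s-1},\zeta_{s-1},\zeta_s)-\bar\Theta(x_{s-1})\big).$$

Then $Y_s$ is $\mathcal F_{s+1}$-measurable, $\mathbb E[Y_s\mid\mathcal F_{s-1}]=0$ and $\mathbb E\|Y_s\|^2\le C$. The terms with even $s$ form a martingale difference sequence, and so do the terms with odd $s$. By Doob's inequality, $\mathcal Y:=\max_{t\le N}\|h\sum_{1\le s<t}Y_s\|$ satisfies $\mathbb E\mathcal Y\le Ch\sqrt N\le C\sqrt h$.

By (12), on $\mathcal E$ and for $t\le\min(\tau,N)$,

$$x_t=X(0)+h\sum_{0\le s<t}\bar V(x_s)+\mathcal O(\mathcal R+\mathcal Y+\kappa+h).$$

The points $X(th)$ satisfy the same recursion with error $\mathcal O(h)$. The discrete Gronwall inequality gives

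$$\|x_t-X(th)\|\le\Gamma:=C(\mathcal R+\mathcal Y+\kappa+h)\qquad\text{for }t\le\min(\tau,N).$$

If $\mathcal E$ holds and $\Gamma<r$, then $\tau>N$. Hence both $\mathbf 1_{\{\tau\le N\}}$ and the minimum in (6) are at most $\mathbf 1_{\mathcal E^c}+\mathbf 1_{\mathcal E}\Gamma/r$. Taking expectations completes the proof. ∎

We also use Zhai's central limit theorem [20]. For $n$ i.i.d. centered vectors in $\mathbb R^k$ of norm at most $B$, the sum divided by $\sqrt n$ is within $\mathcal W_2$ distance $5\sqrt kB(1+\log n)/\sqrt n$ of the Gaussian with the same covariance. Consequently, every $C$-Lipschitz function $\Phi$ satisfies

$$\mathbb E\,\Phi(\zeta_1-\zeta_0)=\mathbb E\,\Phi(Z)+\mathcal O(\Lambda\gamma).\tag{14}$$

#### A.1.1 Proof of Theorem 1

**The mean field.** Put $\tilde q(a,b)=b-a$ for nested batches and $\tilde q(a,b)=-a$ for independent batches. Define

$$\Theta(x,a,b)=2\beta\,PR(\tilde q(a,b))\,\mathsf n(J^+(b-a)).$$

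This function has the boundedness and Lipschitz properties required in Lemma 5.

The map $\Phi(z)=2\beta PR(z)\mathsf n(J^+z)$ is positively homogeneous of degree one and smooth away from $0$. It is therefore Lipschitz, uniformly in $x\in\mathcal U$. For both kinds of batches,

$$\tfrac12\big(\Theta(x,a,b)+\Theta(x,b,a)\big)=\chi\,\Phi(b-a).$$

Since $\zeta_0$ and $\zeta_1$ are i.i.d., (14) gives $\bar\Theta=\chi\beta V+\mathcal O(\Lambda\gamma)$.

The AM–GM inequality gives $\rho\sqrt\gamma\le\mathrm{err}$, so $\kappa+\sqrt h\le2\,\mathrm{err}$. It remains to prove that $\mathbb E[\mathcal R\mathbf 1_{\mathcal E}]\le C\,\mathrm{err}$.

**Decomposition of the remainder.** Let $1\le t<\tau$ and put $\bar q_t=\mathbb E[q_t\mid\mathcal F_t,p_t]$. For nested batches, exchangeability gives $\bar q_t=p_t$. For independent batches, $\bar q_t=\nabla\bar\ell(w_t)$. Put $\tilde q_t=\tilde q(z_{t-1},z_t)$. By Lemma 1,

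$$h^{-1}P\Delta_t-\Theta(x_t,\zeta_{t-1},\zeta_t)=-2\beta\big(r_t^{(1)}+r_t^{(2)}+r_t^{(3)}\big),$$

where

$$\begin{aligned}
r_t^{(1)}&=\gamma^{-1}PR(q_t)\big[\mathsf n(\Delta_t)-\mathsf n(\bar\Delta_t)\big],\\
r_t^{(2)}&=\gamma^{-1}PR(q_t-\bar q_t)\,\mathsf n(\bar\Delta_t),\\
r_t^{(3)}&=\gamma^{-1}P\big[R(\bar q_t)\,\mathsf n(\bar\Delta_t)+R(\tilde q_t)\,\mathsf n(J^+(z_t-z_{t-1}))\big].
\end{aligned}$$

Let $\mathbf 1_t$ be the indicator of $\{t<\tau\}\cap\mathcal E_t$.

**First term.** Put $Q_t=1+(\|z_t'\|+\|z_{t-1}\|)/(\rho\gamma)$. Hoeffding's inequality gives $\mathbb P(Q_t>u)\le Ce^{-cu^2}$.

When $\mathbf 1_t=1$, (11) gives $\|q_t\|\le C\rho\gamma Q_t$. Also $M\|p_t\|\le C\kappa$, so (8) gives $\|\bar\Delta_t\|\ge c\|p_t\|$. By (9) and (13),

$$\|r_t^{(1)}\|\le C\rho Q_t\big(\Lambda\rho\gamma+Q_t\,\mu_t(\rho/M)\big).$$

Choose $C'$ so that $\mathbb E[Q_t^2;\,Q_t^2>C'\log M]\le C/M$. Splitting at this level and applying Lemma 4 gives

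$$\mathbb E\big[\mathbf 1_t\|r_t^{(1)}\|\big]\le C\Big(\Lambda\rho^2\gamma+\frac{\rho^2\log^2M}{M}+\rho\gamma\log M+\frac\rho M\Big)\le C\,\mathrm{err}.$$

The last step uses $\rho^2\le CM$ and $\log M\le\Lambda$.

**Second term.** The vector $\bar\Delta_t$ is a function of $x_t$ and $p_t$. Hence $\mathbf 1_{\{t<\tau\}}r_t^{(2)}$ is a martingale difference sequence. Its second moments are at most $C\gamma^{-2}/n_2=C\rho^2$. By Doob's inequality, its contribution to $\mathbb E\mathcal R$ is at most $C\rho\sqrt h\le C\,\mathrm{err}$.

**Third term.** When $\mathbf 1_t=1$, (11) gives

$$\bar q_t=\tilde q_t+\mathcal O(\kappa\gamma),\qquad p_t=z_t-z_{t-1}+\mathcal O(\kappa\gamma),$$

and $\|\tilde q_t\|\le2\Lambda\gamma$. Compare both $\mathsf n(-\bar\Delta_t)$ and $\mathsf n(J^+(z_t-z_{t-1}))$ with $\mathsf n(J^+p_t)$. By (8) and (13),

$$\|r_t^{(3)}\|\le C\kappa+C\Lambda\big(M\Lambda\gamma+\mu_t(\kappa)\big).$$

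Since $\log(2/\kappa)\le C\Lambda$, Lemma 4 gives $\mathbb E[\mathbf 1_t\|r_t^{(3)}\|]\le C\Lambda^2\kappa\le C\,\mathrm{err}$.

Because $Nh\le T$, the three estimates imply $\mathbb E[\mathcal R\mathbf 1_{\mathcal E}]\le C\,\mathrm{err}$. Lemma 5 gives (6) and $\mathbb P(\tau\le N)\le C\,\mathrm{err}$. Finally, for $t<\tau$, Lemma 3 gives $F(x_t)-F^*\le C\|w_t\|^2\le C\Lambda^2\gamma^2$. ∎

#### A.1.2 Proof of Theorem 2

Write $Z=\sqrt2\,\sigma Z_0$, with $Z_0$ standard Gaussian. For a tangent vector $e$,

$$e^\top R(Z_0)J^+Z_0=\operatorname{tr}\big((\partial_eJ)J^\top K^{-1}Z_0Z_0^\top\big),\qquad\|J^+Z_0\|^2=Z_0^\top K^{-1}Z_0.$$

In an eigenbasis of $K$, the matrix $\mathbb E[Z_0Z_0^\top/\|J^+Z_0\|]$ is diagonal, by symmetry under sign changes of the coordinates. It therefore commutes with $K$, and

$$W:=K^{-1}\,\mathbb E\frac{Z_0Z_0^\top}{\|J^+Z_0\|}=\mathbb E\frac{UU^\top}{\|U\|},\qquad U\sim\mathcal N(0,K^{-1}).$$

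In particular, $W$ is symmetric and positive definite. Since $\partial_eK=(\partial_eJ)J^\top+J(\partial_eJ)^\top$, we obtain

$$\langle V,e\rangle=\sqrt2\,\sigma\operatorname{tr}(W\partial_eK).\tag{15}$$

Integrating the density of $U$ in polar coordinates gives

$$W=c_k\sqrt{\det K}\;\mathbb E\big[(\omega^\top K\omega)^{-(k+1)/2}\,\omega\omega^\top\big].$$

The constant is identified by taking traces at $K=I$. Differentiating Definition 1 gives, for every $k\ge1$,

$$\partial_eS=S^{(k+1)/2}\,\mathbb E\big[(\omega^\top K\omega)^{-(k+1)/2}\,\omega^\top(\partial_eK)\omega\big].$$

Substituting these two formulas into (15) proves the theorem. ∎

### A.2 Proof of Theorem 3

**The reduced problem.** For $x\in\mathcal U$ and $z\in\mathbb R^k$, put $u=J^+z$ and

$$\psi_{x,z}(v)=\tfrac M6\|u+v\|^3-\tfrac12(u+v)^\top R(z)(u+v),\qquad v\in\ker J(x).$$

On $\mathcal M$, the chain rule gives

$$\nabla^3F[a]^3=\nabla^3\bar\ell(0)[Ja]^3+3\,a^\top R(Ja)a.$$

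Thus $6\psi_{x,z}$ differs by a constant from the function that defines $v(x,u)$. By polarization, for tangent $e$,

$$\nabla^3F[u,e,e]=e^\top R(z)e,\qquad\nabla^3F[u,u,e]=2e^\top R(z)u.\tag{16}$$

The Hessian of $\frac M6\|u+v\|^3$ in $v$ is at least $\frac M2\|u\|I$. Hence $\psi_{x,z}$ is $(\frac M2-L_2)\|u\|$-strongly convex for $x\in\mathcal M$. By continuity and homogeneity, after decreasing $r$ it is $c\|z\|$-strongly convex for all $x\in\mathcal U$.

Let $\hat v(x,z)$ be its unique minimizer, which is $0$ when $z=0$. It is positively homogeneous of degree one in $z$. By the implicit function theorem it is smooth where $z\ne0$. It is therefore $C$-Lipschitz in $z$ and $C\|z\|$-Lipschitz in $x$.

**Part 1.** Let $1\le t<\tau$ and suppose that $\mathcal E_t$ holds. Since $q_t=p_t$, bounds (8) and (9) give $\|\Delta_t\|\le C\|p_t\|$.

Put $u=-J^+p_t$, $u'=(I-P)\Delta_t$ and $v'=P\Delta_t$. By (10), $\|u'-u\|\le C\Lambda^2\gamma^2$. Lemma 1 says that

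$$\tfrac M2\|u'+v'\|v'+PR(p_t)(u'+v')=0.$$

Replacing $u'$ by $u$ turns the left side into $\nabla\psi_{x_t,-p_t}(v')$. This gradient thus has norm at most $C\|p_t\|\|u'-u\|$. Strong convexity gives

$$\|v'-\hat v(x_t,-p_t)\|\le C\Lambda^2\gamma^2.$$

The same bound holds when $p_t=0$, since then $\Delta_t=0$. By (11),

$$P\Delta_t=h\,\Theta(x_t,\zeta_{t-1},\zeta_t)+\mathcal O(\kappa\gamma),\qquad\Theta(x,a,b):=M\hat v(x,a-b).$$

Hence $\mathcal R\le C\kappa$ on $\mathcal E$. By (14), $\bar\Theta(x)=M\,\mathbb E\hat v(x,Z)+\mathcal O(\Lambda\gamma)$. Lemmas 5 and 3 now give part 1, because $\kappa+\sqrt h\le Cn^{-1/4}$.

**Part 2.** Fix $y\in\mathcal M$ and a normal vector $u\ne0$. Put $b=2PR(Ju)u$ and $B=PR(Ju)P$. By (16), $\|b\|\le L_2\|u\|^2$ and $\|B\|\le L_2\|u\|$. The minimizer $v=v(y,u)$ satisfies

$$\big(M\|u+v\|I-2B\big)v=b.\tag{17}$$

Therefore

$$\nabla^3F[u,u,v]=\langle b,v\rangle\ge(M-2L_2)\|u\|\|v\|^2,\tag{18}$$

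and $v=0$ exactly when $b=0$.

If $k=1$, then $u$ is parallel to $\nabla\phi$ and $b=\|u\|^2\operatorname{grad}S$. So $V_M=0$ at critical points of $S$, and $\langle\operatorname{grad}S,V_M\rangle>0$ at all other points.

**Part 3.** For $M\ge4L_2$, (18) gives $\|v\|\le2L_2\|u\|/M$. Put $v_0=b/(M\|u\|)$. Equation (17) becomes

$$M(v-v_0)=\frac{2Bv-M(\|u+v\|-\|u\|)\,v}{\|u\|}.$$

The bound $\|u+v\|-\|u\|\le\|v\|$ gives $\|v-v_0\|\le8L_2^2\|u\|/M^2$. Since $u\perp v$, we also have $0\le\|u+v\|-\|u\|\le\|v\|^2/(2\|u\|)$. Hence

$$\Big\|M(v-v_0)-\frac{2Bv_0}{\|u\|}\Big\|\le2L_2\|v-v_0\|+\frac{M\|v\|^3}{2\|u\|^2}\le\frac{20L_2^3\|u\|}{M^2}.$$

Take $u=J^+Z$. Then $\mathbb E[Mv_0]=V$, while $Bv_0/\|u\|$ is odd in $u$ and has mean zero. ∎

### A.3 Proofs of Section 4

For $k\ge2$ there is a constant $c_k'>0$ such that

$$S^{-(k-1)/2}=c_k'\int_0^\infty\det(K+t^2I)^{-1/2}\,dt.\tag{19}$$

Indeed, both sides are constant multiples of $\int_{\mathbb R^k}e^{-u^\top Ku/2}\|u\|^{-1}du$. For the left side, use polar coordinates. For the right side, use $\|u\|^{-1}=\sqrt{2/\pi}\int_0^\infty e^{-t^2\|u\|^2/2}dt$.

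**Lemma 6.** *Under Assumption 3, the Riemannian Hessian of $S$ has a positive eigenvalue at every critical point $y\in\mathcal M$.*

*Proof.* The curve $y_s=e^{sD}y$ lies in $\mathcal M$, and $J(y_s)=J(y)e^{-sD}$. Work in an orthonormal eigenbasis of $D$, with eigenvalues $d_i$, and let $J_i$ be the columns of $J(y)$. Then

$$K(y_s)=\sum_ie^{-2sd_i}J_iJ_i^\top.$$

Since $y$ is critical, it suffices to show that $S(y_s)$, or equivalently $\log S(y_s)$, has a positive second derivative at $s=0$. For $k=1$, the second derivative of $S(y_s)$ is $4\|JD\|^2>0$.

Let $k\ge2$. Suppose that all nonzero columns had the same eigenvalue $\bar d$. Then $\bar d\ne0$, because $JD\ne0$, and $S(y_s)=e^{-2s\bar d}S(y)$. This contradicts criticality. So there are nonzero columns $J_i$ and $J_j$ with $d_i\ne d_j$.

Substituting $t=e^\varrho$ in (19) gives

$$S(y_s)^{-(k-1)/2}=c_k'\int_{\mathbb R}e^{-\Psi(s,\varrho)}d\varrho,\qquad\Psi(s,\varrho)=\tfrac12\log\det\big(K(y_s)+e^{2\varrho}I\big)-\varrho.$$

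By the Cauchy–Binet formula, the determinant equals

$$\sum_{|\mathcal I|\le k}\det(J_{\mathcal I}^\top J_{\mathcal I})\exp\Big(-2s\sum_{l\in\mathcal I}d_l+2\varrho\,(k-|\mathcal I|)\Big),$$

where $\mathcal I$ ranges over sets of columns and the empty determinant is $1$.

The Hessian of the logarithm of this sum is the covariance matrix of the exponent vectors, each weighted by its term. The sets $\emptyset$, $\{i\}$ and $\{j\}$ have positive weights and affinely independent exponent vectors. Hence $\nabla^2\Psi\succ0$ everywhere.

Let $\mathbb E_s$ and $\operatorname{Var}_s$ refer to the density proportional to $e^{-\Psi(s,\cdot)}$. The Brascamp–Lieb inequality [3] states that, when $\Psi_{\varrho\varrho}>0$, every $C^1$ function $g$ of finite variance satisfies $\operatorname{Var}_s(g)\le\mathbb E_s[(g')^2/\Psi_{\varrho\varrho}]$. The derivatives $\Psi_s$ and $\Psi_{ss}$ are bounded, so we may differentiate under the integral:

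$$\frac{k-1}2\,\frac{d^2}{ds^2}\log S(y_s)=\mathbb E_s\Psi_{ss}-\operatorname{Var}_s(\Psi_s)\ge\mathbb E_s\Big[\Psi_{ss}-\frac{\Psi_{s\varrho}^2}{\Psi_{\varrho\varrho}}\Big]>0.\qquad∎$$

#### A.3.1 Proof of Theorem 4

Lemma 6 rules out local maxima.

We next show that $\{y\in\mathcal M:\|y\|\le B,\ S(y)\ge s_0\}$ is compact for all $B,s_0>0$. Otherwise, a sequence in this set would converge to a zero of $\phi$ at which $K$ is singular. For $k=1$, this forces $S\to0$. For $k\ge2$, the integral in (19) diverges at the limit point, so Fatou's lemma again forces $S\to0$. Both cases contradict $S\ge s_0$.

Suppose that $\|X(s)\|$ does not tend to infinity. Since $S(X(s))$ is nondecreasing, $X$ has an accumulation point in $\mathcal M$. By Theorem 2, $X$ is a reparameterized gradient trajectory of the analytic function $S$ on the analytic manifold $\mathcal M$. By Łojasiewicz's theorem [12], such a trajectory converges to a critical point whenever it has an accumulation point.

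Multiply $\operatorname{grad}S$ by a smooth positive function that makes it complete. This preserves its orbits, and the resulting time-one map is a diffeomorphism of $\mathcal M$. By Lemma 6, every critical point is a fixed point at which the differential has an eigenvalue greater than $1$. For a $C^1$ diffeomorphism, the points whose iterates converge to such fixed points form a null set, by the center-stable manifold theorem [9]. ∎

#### A.3.2 Proof of Theorem 5

Assumption 3 holds with $D(a,b)=(b,a)$. By Theorem 4, we may assume that $\|X(s)\|\to\infty$.

**A null set of initial points.** Let $\mathcal A=\{\theta:A\theta=A\theta^*\}$, which has dimension $m-k$. The points of $\mathcal M$ with a zero coordinate form a semialgebraic set whose fibers over $\mathcal A$ have dimension at most $m-1$. This set is null in $\mathcal M$, which has dimension $2m-k$.

At all other points, put $\pi_j=|a_jb_j|$ and $\nu_j=\log|a_j/b_j|$, so that

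$$\theta_j=2\pi_j\sinh\nu_j.\tag{20}$$

In each orthant, $(\theta,\pi)\in\mathcal A\times(0,\infty)^m$ are smooth coordinates on $\mathcal M$.

Any $k+1$ columns of $A$ satisfy a linear relation with all coefficients nonzero. Thus no $\theta_j$ is constant on $\mathcal A$, and almost every $\theta\in\mathcal A$ has no zero coordinate. For such $\theta$, the map $\pi\mapsto\nu$ defined by (20) is a diffeomorphism onto an open orthant. By Fubini's theorem, almost every $X(0)$ therefore satisfies

$$\nu_{\mathcal I}(0)\notin\operatorname{range}(A_{\mathcal I}^\top)\quad\text{for every set }\mathcal I\text{ of more than }k\text{ columns}.\tag{21}$$

Fix such a point.

**The flow in these coordinates.** Let $A_j$ be the columns of $A$. Then

$$J=2\,[A\operatorname{diag}(a),\,-A\operatorname{diag}(b)],\qquad K=4\sum_j(a_j^2+b_j^2)A_jA_j^\top.$$

By (15), $V$ is the tangential projection of $\sqrt2\,\sigma\nabla_x\operatorname{tr}(WK(x))$, with $W$ held fixed. The projection adds a vector in the range of $J^\top$. So there is $\vartheta(s)\in\mathbb R^k$ such that

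$$\dot a_j=(\iota_j+A_j^\top\vartheta)\,a_j,\qquad\dot b_j=(\iota_j-A_j^\top\vartheta)\,b_j,\qquad\iota_j:=8\sqrt2\,\sigma A_j^\top WA_j>0.$$

The coordinates never vanish, and

$$\tfrac d{ds}\log\pi_j=2\iota_j,\qquad\nu(s)-\nu(0)\in\operatorname{range}(A^\top).\tag{22}$$

**Divergence.** Let $\mathcal L$ be the set of $z\in\mathbb R^k$ with $\int z^\top W(X(s))z\,ds<\infty$, the integral being over the forward interval of existence. Since $W\succ0$, this set is a linear subspace. Put $\mathcal I=\{j:A_j\notin\mathcal L\}$. By (22), $\pi_j\to\infty$ for $j\in\mathcal I$, and $\pi_j$ is bounded otherwise.

Suppose first that $\mathcal I$ is empty. Since $(a_j^2+b_j^2)^2=\theta_j^2+4\pi_j^2$ and $\|X(s)\|\to\infty$, we get $\|\theta(X(s))\|\to\infty$.

Suppose now that $\mathcal I$ is not empty. Then $\mathcal L$ is a proper subspace and contains at most $k-1$ columns, so $|\mathcal I|\ge m-k+1>k$. If $\|\theta(X(s))\|$ did not tend to infinity, then (20) would give $\nu_{\mathcal I}\to0$ along a sequence of times. By (22), this would place $\nu_{\mathcal I}(0)$ in the closed subspace $\operatorname{range}(A_{\mathcal I}^\top)$, contradicting (21).

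In both cases $\|\theta(X(s))-\theta^*\|\to\infty$. ∎
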